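# Exact uniform limit theorems for conditional $U$-statistics smoothed by Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda, Nezzal and Elhattab bounded the almost sure uniform error of the Dirichlet kernel conditional $U$-statistic of order $m$, on the closed $d$-dimensional simplex, by $b^{1/2}+n^{-1/2}b^{-m(d+1/2)}$ up to logarithms, where $b$ is the bandwidth. We determine the exact behavior of this error. Under $p>2$ conditional moments and a Hölder condition, its stochastic part obeys a law of the iterated logarithm at the rate $(\log\log n/(nb^d))^{1/2}$ for every $m$. The constant is explicit and is determined by the vertices of the simplex. At the scale $(nb^d)^{-1/2}$, the maximal error converges in law to the supremum of a Gaussian field. For twice continuously differentiable models, the best almost sure rate over regular bandwidth sequences is exactly $(\log\log n/n)^{1/(d+2)}$. Without the Hölder condition we prove a second bound, which also improves the earlier one and whose order in probability is optimal for $m\ge2$.

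**Keywords:** asymmetric kernels; beta kernel; conditional $U$-statistics; Dirichlet kernel; law of the iterated logarithm; rates of convergence

**Mathematics Subject Classification:** 60F15, 60F05, 62G08, 62G20

## 1. Introduction

The $U$-statistics of Hoeffding [20] estimate the mean of a function of several observations. In [26], Stute introduced a kernel-weighted version to estimate

$$r(\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf x\big),$$

and showed that its linear Hoeffding component governs its behavior at a fixed point. Uniform rates were given by Sen [24] and by Dony and Mason [13]. For convolution kernels and $m=1$, the error at one point satisfies a law of the iterated logarithm [12, 18], whereas the maximal error satisfies a law of the logarithm [15].

On a bounded support, asymmetric kernels remove the boundary bias of convolution kernels. The Dirichlet kernel is due to Aitchison and Lauder [1], and for $d=1$ it is the beta kernel of Chen [7]. In [5], Bouezmarni and Rolin proved uniform consistency of the beta kernel density estimator. In [22], Ouimet and Tolosana-Delgado showed that the variance of the Dirichlet estimator grows near the faces. They also bounded its stochastic error by $|\log b|(\log n)^{3/2}b^{-d-1/2}n^{-1/2}$ on a trimmed simplex. In [19], Hirukawa et al. obtained uniform rates for product beta kernels on boxes whose distance to the boundary is much larger than $b$. In [3], Bertin et al. proved that the Dirichlet density estimator is not minimax under $L^s$ loss for $4\le s<\infty$. Local linear smoothing and missing data are studied in [16] and [2].

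The closest work is that of Bouzebda, Nezzal and Elhattab. For the Dirichlet conditional $U$-statistic $\widehat r_{n,b}$ on the closed simplex $\mathbb S$, Corollary 3.5 of [6] states that

$$\sup_{\mathbf x\in\mathbb S^m}|\widehat r_{n,b}(\mathbf x)-r(\mathbf x)|=O(b^{1/2})+O\left(\frac{|\log b|^m(\log n)^{3/2}}{b^{m(d+1/2)}\sqrt n}\right)\quad\text{a.s.}\tag{1.1}$$

We replace the right-hand side by

$$O(b)+O\left(\sqrt{\frac{\log\log n}{nb^d}}\right),\tag{1.2}$$

and we find the exact constant and the limit distribution. Up to logarithms, the optimized rate improves from $n^{-1/(2+2m(2d+1))}$ to $n^{-1/(d+2)}$. For the conditional Kendall coefficient with one covariate, this is $n^{-1/3}$ in place of $n^{-1/14}$. The maximal stochastic error arises within distance $O(b)$ of the vertices, which is why no factor $\log(1/b)$ appears. To our knowledge, these limit theorems are new even for density estimation and for the beta kernel.

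For $m\ge2$, (1.2) uses a Hölder condition that is not assumed in [6], and we show that it cannot be dropped. Theorem 3.6 improves (1.1) without it.

The main step is to expand all Dirichlet kernels in one countable family of functions whose variances are summable to the power $p/2$ whenever $p>2$. A union bound in $L^p$ then loses only a constant. Local power series expansions are familiar for the Gaussian kernel [17]; here the cells are adapted to the faces of the simplex. The remaining tools are known: decoupling [10], the Fuk–Nagaev inequality of Einmahl and Li [14] for the upper bound, and the grouping argument of de Acosta [9] for the lower bound.

Section 2 gives the notation and conditions. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The proofs are in Appendix A, and the results quoted from the literature are in Appendix B.

## 2. Preliminaries and estimation procedure

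Let $\mathbb S=\{z\in[0,1]^d:\|z\|_1\le1\}$, and let $\mathbb V$ be its set of $d+1$ vertices. The coordinates of $z\in\mathbb S$ are $z^{(1)},\dots,z^{(d)}$ and $z^{(0)}=1-\|z\|_1$. We use the distance $|z-z'|=\max_{0\le i\le d}|z^{(i)}-z'^{(i)}|$. Bold letters denote tuples, such as $\mathbf x=(x_1,\dots,x_m)\in\mathbb S^m$. The Dirichlet kernel is

$$K_{z,b}(u)=\frac{\Gamma(1/b+d+1)}{\prod_{i=0}^d\Gamma(z^{(i)}/b+1)}\prod_{i=0}^d\big(u^{(i)}\big)^{z^{(i)}/b}.$$

Let $W_i=(X_i,Y_i)\in\mathbb S\times\mathbb R^q$ be i.i.d. with law $P$, where $X_i$ has density $f$. Fix a version $Q_z$ of the law of $Y$ given $X=z$. Put $Q_{\mathbf x}=\bigotimes_jQ_{x_j}$ and $r(\mathbf x)=\int\varphi\,dQ_{\mathbf x}$. The measurable function $\varphi$ need not be symmetric. With $I(m,n)$ the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$, the estimator is

$$\widehat r_{n,b}(\mathbf x)=\frac{\sum_{\mathbf i\in I(m,n)}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_jK_{x_j,b}(X_{i_j})}{\sum_{\mathbf i\in I(m,n)}\prod_jK_{x_j,b}(X_{i_j})}.$$

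As in [6], we center it at the ratio of the expectations of its numerator and denominator. This ratio is

$$r_b(\mathbf x)=\int r\,d\mu_{\mathbf x,b},\qquad \mu_{\mathbf x,b}(d\mathbf u)=\prod_{j=1}^m\frac{K_{x_j,b}(u_j)f(u_j)\,du_j}{f_b(x_j)},\qquad f_b(z)=\int K_{z,b}f .$$

For a bandwidth sequence $(b_n)$, we write

$$\widehat r_n=\widehat r_{n,b_n},\qquad N_n=nb_n^d,\qquad \ell_n=\log\log n,\qquad \varepsilon_n=\sqrt{2\ell_n/N_n}.$$

For $J\subset\{1,\dots,m\}$, define

$$\varphi_J(\mathbf y_J;\mathbf u_{J^c})=\int\varphi(\mathbf y)\prod_{j\notin J}Q_{u_j}(dy_j),\qquad \psi_J(\mathbf y_J;\mathbf u)=\varphi_J(\mathbf y_J;\mathbf u_{J^c})-r(\mathbf u),$$

and abbreviate $\psi_{\{j\}}$ to $\psi_j$. The norm $\|\cdot\|_{C^\alpha}$ is the supremum norm plus the $\alpha$-Hölder seminorm. It is infinite for a function that is not everywhere defined.

### 2.1. Conditions and comments

**(C.1)** The density $f$ is continuous and positive on $\mathbb S$.

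**(C.2)** For some $p>2$ and $M<\infty$, $\sup_{\mathbf u}\int|\varphi|^p\,dQ_{\mathbf u}\le M^p$.

**(C.3)** For some $\alpha\in(0,1]$, $r$ is $\alpha$-Hölder and, for every nonempty proper subset $J$,
$$\sup_{\mathbf u_J}\int\|\varphi_J(\mathbf y_J;\cdot)\|_{C^\alpha}^p\,Q_{\mathbf u_J}(d\mathbf y_J)<\infty .$$

**(C.4)** For all $j,l,\mathbf x,\mathbf x'$, the function $z\mapsto V_{jl}(z;\mathbf x,\mathbf x')=\int\psi_j(y;\mathbf x)\psi_l(y;\mathbf x')\,Q_z(dy)$ is continuous at the vertices.

**(B)** For large $n$, $b_n$ decreases to $0$ and $N_n$ is nondecreasing, and $\sum_n n^{-1}N_n^{1-p/2}\ell_n^{-p/2}<\infty$.

**Comments.** The proofs in [6] use bounded second derivatives and a density bounded away from zero, and we read its hypotheses in this way. They then imply (C.1), imply (C.2) with $p=2+\gamma$, and give $f$ and $r$ Lipschitz gradients.

For $m=1$, (C.3) only says that $r$ is Hölder, and (C.4) then says that the conditional variance is continuous at the vertices. For general $m$, (C.2)–(C.4) hold in each of the following cases.

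- $Q_z(dy)=f(y|z)\nu(dy)$ for a finite measure $\nu$, with $\sup_y\|f(y|\cdot)\|_{C^\alpha}<\infty$ and $\varphi\in L^p(\nu^{\otimes m})$. Indeed, $\|\varphi_J(\mathbf y_J;\cdot)\|_{C^\alpha}\le C\int|\varphi|\,d\nu^{\otimes J^c}$. No continuity of $\varphi$ is needed.
- $\varphi$ is a finite sum of products $\prod_j h_j(y_j)$. The factors have bounded conditional $p$th moments and Hölder conditional means, and their conditional covariances are continuous at the vertices.

Condition (B) holds for $b_n=n^{-\kappa}$ with $0<\kappa<1/d$. For $b_n^d=(\log n)^\kappa/n$, it holds if and only if $\kappa\ge2/(p-2)$. The same exponent occurs in the fixed-point results of [12].

## 3. Conditional $U$-statistics using Dirichlet kernels

After rescaling by $b$ at a vertex, the Dirichlet kernel becomes a product of the gamma kernels of [8]. The inner product of two such products is

$$\rho(t,t')=\prod_{i=1}^d\frac{\Gamma(t^{(i)}+t'^{(i)}+1)}{2^{\,t^{(i)}+t'^{(i)}+1}\,\Gamma(t^{(i)}+1)\,\Gamma(t'^{(i)}+1)},\qquad t,t'\in[0,\infty)^d .$$

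By the duplication formula, $\rho(t,t)=\prod_i\Gamma(t^{(i)}+\frac12)/\{2\sqrt\pi\,\Gamma(t^{(i)}+1)\}$. Hence $0<\rho(t,t')\le\rho(0,0)=2^{-d}$, and $\rho(t,t)\to0$ as $\|t\|_1\to\infty$.

### 3.1. Nonparametric regression estimation

Let $m=1$, $s^2(z)=\operatorname{Var}(\varphi(Y)\mid X=z)$ and $\widehat f_n(z)=n^{-1}\sum_iK_{z,b_n}(X_i)$.

**Theorem 3.1.** *Assume (C.1)–(C.4). If (B) holds, then almost surely*

$$\limsup_{n\to\infty}\frac{\|\widehat r_n-r_{b_n}\|_\infty}{\varepsilon_n}=2^{-d/2}\max_{v\in\mathbb V}\frac{s(v)}{\sqrt{f(v)}},\qquad \limsup_{n\to\infty}\frac{\|\widehat f_n-f_{b_n}\|_\infty}{\varepsilon_n}=2^{-d/2}\max_{v\in\mathbb V}\sqrt{f(v)}.$$

*If only $b_n\to0$ and $N_n\to\infty$, then*

$$\sqrt{N_n}\,\|\widehat r_n-r_{b_n}\|_\infty\xrightarrow{\mathcal D}\max_{v\in\mathbb V}\frac{s(v)}{\sqrt{f(v)}}\sup_{t\in[0,\infty)^d}|Z_v(t)|,$$

*where the $Z_v$ are independent, continuous, centered Gaussian fields with covariance $\rho$.*

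### 3.2. Uniform convergence of conditional $U$-statistics

For $1\le j\le m$ and $v\in\mathbb V$, let $Z_{j,v}$ be jointly Gaussian centered fields on $[0,\infty)^d\times\mathbb S^m$ with

$$\operatorname{Cov}\big(Z_{j,v}(t,\mathbf x),Z_{l,v'}(t',\mathbf x')\big)=\mathbf 1_{\{v=v'\}}\,\rho(t,t')\,V_{jl}(v;\mathbf x,\mathbf x')/f(v).$$

For $\mathbf t=(t_1,\dots,t_m)\in[0,\infty)^{dm}$, set

$$\mathbb G(\mathbf x,\mathbf t)=\sum_{j:\,x_j\in\mathbb V}Z_{j,x_j}(t_j,\mathbf x),\qquad \sigma^2(\mathbf x)=\sup_{\mathbf t}\operatorname{Var}\mathbb G(\mathbf x,\mathbf t).$$

The function $\sigma$ is bounded, and it vanishes unless some $x_j$ is a vertex. If $\varphi$ is symmetric, the functions $\psi_j(\cdot;\mathbf x)$ with $x_j=v$ coincide. The supremum is then attained at $\mathbf t=0$, and

$$\sigma^2(\mathbf x)=2^{-d}\sum_{v\in\mathbb V}\frac1{f(v)}\int\Big(\sum_{j:\,x_j=v}\psi_j(y;\mathbf x)\Big)^2Q_v(dy).\tag{3.1}$$

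Our main result is the following. The function $g$ allows the bias to be included.

**Theorem 3.2.** *Assume (C.1)–(C.4) and (B). Let $F\subset\mathbb S^m$ be closed and nonempty, and let $g$ be continuous on $\mathbb S^m$. Then*

$$\limsup_{n\to\infty}\ \sup_F\Big|g+\frac{\widehat r_n-r_{b_n}}{\varepsilon_n}\Big|\le\sup_F\,(|g|+\sigma)\quad\text{a.s.},$$

*with equality if $F=\mathbb S^m$ or if $\varphi$ is symmetric. In particular,*

$$\limsup_{n\to\infty}\sqrt{\frac{nb_n^d}{2\log\log n}}\ \sup_{\mathbf x\in\mathbb S^m}|\widehat r_n(\mathbf x)-r_{b_n}(\mathbf x)|=\|\sigma\|_\infty\quad\text{a.s.}\tag{3.2}$$

*Without (C.4), the left-hand side of (3.2) is still almost surely finite.*

To describe the bias, let $\tilde f(\mathbf x)=\prod_jf(x_j)$ and $\partial_{ji}=\partial/\partial x_j^{(i)}$, and put

$$\mathcal L=\sum_{j=1}^m\Big\{\sum_{i=1}^d\big(1-(d+1)x_j^{(i)}\big)\partial_{ji}+\frac12\sum_{i,l=1}^dx_j^{(i)}\big(\mathbf 1_{\{i=l\}}-x_j^{(l)}\big)\partial_{ji}\partial_{jl}\Big\},\qquad B=\frac{\mathcal L(\tilde fr)-r\mathcal L\tilde f}{\tilde f}.$$

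The expansion below is the product form of Theorem 1 of [22].

**Theorem 3.3.** *Assume (C.1). If $f$ and $r$ have Lipschitz gradients, then $\|r_b-r\|_\infty=O(b)$. If $f\in C^2(\mathbb S)$ and $r\in C^2(\mathbb S^m)$, then $\|r_b-r-bB\|_\infty=o(b)$, and $B\equiv0$ if and only if $r$ is constant.*

**Corollary 3.4.** *Assume (C.1)–(C.4) and (B). If $f$ and $r$ have Lipschitz gradients, then $\|\widehat r_n-r\|_\infty=O(b_n+\varepsilon_n)$ a.s. If they are of class $C^2$ and $b_n=\kappa(\ell_n/n)^{1/(d+2)}$ with $\kappa>0$, then*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/(d+2)}\|\widehat r_n-r\|_\infty=\sup_{\mathbb S^m}\big(\kappa|B|+\sqrt2\,\kappa^{-d/2}\sigma\big)\quad\text{a.s.}\tag{3.3}$$

*If they are of class $C^2$, $r$ is not constant and $\sigma\not\equiv0$, then the left-hand side of (3.3) is almost surely positive for every sequence satisfying (B).*

For $m=1$, the estimator therefore misses the optimal rate $(\log n/n)^{2/(d+4)}$ of [25] on the closed simplex. This agrees with the $L^s$ results of [3].

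### 3.3. Limit distribution of the maximal error

**Theorem 3.5.** *Assume (C.1)–(C.4), $b_n\to0$ and $N_n\to\infty$. The fields $Z_{j,v}$ have continuous versions and, for every continuous $g$,*

$$\big\|g+\sqrt{N_n}\,(\widehat r_n-r_{b_n})\big\|_\infty\xrightarrow{\mathcal D}\sup_{\mathbf x,\mathbf t}|g(\mathbf x)+\mathbb G(\mathbf x,\mathbf t)|.$$

*The limit is almost surely finite.*

For $C^2$ models and $b_n=\kappa n^{-1/(d+2)}$, it follows that $n^{1/(d+2)}\|\widehat r_n-r\|_\infty$ converges in law to $\sup|\kappa B+\kappa^{-d/2}\mathbb G|$.

### 3.4. Rates under the moment condition alone

Set $\chi_n(b)=(nb^d)^{-1+1/p}\,b^{-d(m-1)/(2p)}$.

**Theorem 3.6.** *Assume only (C.1) and (C.2).*

*(i) There is a constant $C$, depending only on $d,m,p,M,\min f$ and $\max f$, such that for $n\ge m$, $b\le1/2$, $nb^d\ge1$ and $A>0$,*

$$\mathbb P\bigg(\|\widehat r_{n,b}-r_b\|_\infty>A\Big\{\sqrt{\frac{\log(1/b)}{nb^d}}+\chi_n(b)\Big\}\bigg)\le CA^{-p}+C(nb^d)^{-p/2}.$$

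*(ii) Almost surely, uniformly over all $b\le1/2$ with $nb^d\ge(\log n)^2$,*

$$\|\widehat r_{n,b}-r_b\|_\infty=O\Big(\sqrt{\frac{\log n}{nb^d}}+\chi_n(b)\log n\Big).$$

Part (ii) covers every bandwidth sequence for which (1.1) tends to zero. Both of its terms are of smaller order than the stochastic term of (1.1), since $\chi_n(b)\le n^{-1/2}b^{-md}$. With Theorem 3.3, it thus improves both terms of (1.1) under the hypotheses of [6]. If $p>2+d(m-1)/2$, it gives the rate $(\log n/n)^{1/(d+2)}$.

The next result shows that both terms in (i) are needed when $m\ge2$. It also shows that (C.3) cannot be dropped from Theorems 3.2 and 3.5, and that the exponent $2/(p-2)$ is sharp.

**Proposition 3.7.** *Let $X$ be uniform on $\mathbb S$, $b_n\to0$ and $N_n\to\infty$. In each of the following statements, $r\equiv0$.*

*(i) For $m\ge2$, there are a model satisfying (C.2) for every $p$ and a constant $\delta>0$ such that*
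$$\liminf_n\mathbb P\big(\|\widehat r_n\|_\infty\ge\delta\sqrt{\log(1/b_n)/N_n}\big)>0.$$

*(ii) For $m\ge2$ and $p>2$, there are models depending on $n$, satisfying (C.2) with $M=1$, and a constant $\delta>0$ such that $\liminf_n\mathbb P(\|\widehat r_n\|_\infty\ge\delta\chi_n(b_n))>0$.*

*(iii) For $m=1$ and $b_n^d=(\log n)^\kappa/n$ with $0<\kappa<2/(p-2)$, there is a model satisfying (C.1)–(C.4) such that $\limsup_n\|\widehat r_n\|_\infty/\varepsilon_n=\infty$ a.s.*

## 4. Applications

In both examples $m=2$ and $\varphi$ is symmetric. We assume (C.1)–(C.4) and (B), and apply Theorem 3.2 and (3.1) with $F=\{(z,z):z\in\mathbb S\}$.

### 4.1. Kendall rank correlation coefficient

Let $q=2$ and $\varphi(y,y')=\operatorname{sign}\{(y^{(1)}-y'^{(1)})(y^{(2)}-y'^{(2)})\}$. Suppose that at each vertex $v$ the components of $Y$ are conditionally independent, with continuous distribution functions $F_1$ and $F_2$. Then $\psi_1(y;v,v)=(2F_1(y^{(1)})-1)(2F_2(y^{(2)})-1)$ has variance $1/9$. Hence

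$$\limsup_{n\to\infty}\varepsilon_n^{-1}\sup_{z\in\mathbb S}|\widehat r_n(z,z)-r_{b_n}(z,z)|=\frac{2^{1-d/2}}3\max_{v\in\mathbb V}f(v)^{-1/2}\quad\text{a.s.}$$

### 4.2. Conditional variance

Let $q=1$ and $\varphi(y,y')=(y-y')^2/2$, so that $r(z,z)=\operatorname{Var}(Y\mid X=z)$. Write $M_k(v)$ for the $k$th central moment of $Q_v$. The same upper limit then equals $2^{-d/2}\max_v\{(M_4(v)-M_2(v)^2)/f(v)\}^{1/2}$.

## 5. Concluding remarks

On the closed simplex, the maximal stochastic error of a Dirichlet conditional $U$-statistic has the order of its error at a single vertex, whatever the order $m$. For $d=1$, the results apply to the beta kernel with a common bandwidth on all of $[0,1]$. We have not treated the Bernstein and multivariate product beta estimators of [6], nor dependent data.

## References

1. J. Aitchison, I. J. Lauder, Kernel density estimation for compositional data, *J. Roy. Statist. Soc. Ser. C*, **34** (1985), 129–137.
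2. S. Baraket, H. Daayeb, S. Khardani, G. Lyu, F. Ouimet, Dirichlet kernel density estimation on the simplex with missing data, arXiv:2603.07447, 2026.
3. K. Bertin, C. Genest, N. Klutchnikoff, F. Ouimet, Minimax properties of Dirichlet kernel density estimators, *J. Multivariate Anal.*, **195** (2023), 105158.
4. P. Billingsley, *Convergence of probability measures*, 2nd ed., Wiley, 1999.
5. T. Bouezmarni, J.-M. Rolin, Consistency of the beta kernel density function estimator, *Canad. J. Statist.*, **31** (2003), 89–98.
6. S. Bouzebda, A. Nezzal, I. Elhattab, Limit theorems for nonparametric conditional U-statistics smoothed by asymmetric kernels, *AIMS Mathematics*, **9** (2024), 26195–26282.
7. S. X. Chen, Beta kernel estimators for density functions, *Comput. Statist. Data Anal.*, **31** (1999), 131–145.
8. S. X. Chen, Probability density function estimation using gamma kernels, *Ann. Inst. Statist. Math.*, **52** (2000), 471–480.
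9. A. de Acosta, A new proof of the Hartman–Wintner law of the iterated logarithm, *Ann. Probab.*, **11** (1983), 270–276.
10. V. H. de la Peña, E. Giné, *Decoupling: From dependence to independence*, Springer, 1999.
11. E. Di Nezza, G. Palatucci, E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces, *Bull. Sci. Math.*, **136** (2012), 521–573.
12. J. Dony, U. Einmahl, Uniform in bandwidth consistency of kernel regression estimators at a fixed point, In: *High dimensional probability V*, IMS Collections, **5** (2009), 308–325.
13. J. Dony, D. M. Mason, Uniform in bandwidth consistency of conditional U-statistics, *Bernoulli*, **14** (2008), 1108–1133.
14. U. Einmahl, D. Li, Characterization of LIL behavior in Banach space, *Trans. Amer. Math. Soc.*, **360** (2008), 6677–6693. arXiv:math/0608687.
15. U. Einmahl, D. M. Mason, An empirical process approach to the uniform consistency of kernel-type function estimators, *J. Theoret. Probab.*, **13** (2000), 1–37.
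16. C. Genest, F. Ouimet, Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels, arXiv:2408.07209, 2024.
17. L. Greengard, J. Strain, The fast Gauss transform, *SIAM J. Sci. Statist. Comput.*, **12** (1991), 79–94.
18. P. Hall, Laws of the iterated logarithm for nonparametric density estimators, *Z. Wahrsch. Verw. Gebiete*, **56** (1981), 47–61.
19. M. Hirukawa, I. Murtazashvili, A. Prokhorov, Uniform convergence rates for nonparametric estimators smoothed by the beta kernel, *Scand. J. Stat.*, **49** (2022), 1353–1382.
20. W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19** (1948), 293–325.
21. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Springer, 1991.
22. F. Ouimet, R. Tolosana-Delgado, Asymptotic properties of Dirichlet kernel density estimators, *J. Multivariate Anal.*, **187** (2022), 104832.
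23. H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.*, **8** (1970), 273–303.
24. A. Sen, Uniform strong consistency rates for conditional U-statistics, *Sankhyā A*, **56** (1994), 179–194.
25. C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10** (1982), 1040–1053.
26. W. Stute, Conditional U-statistics, *Ann. Probab.*, **19** (1991), 812–825.

## A. Appendix-1

The letter $C$ denotes positive constants that do not depend on $n$ or $b$. We write $N=nb^d$ and

$$\mathcal K_b=\{K_{z,b'}:z\in\mathbb S,\ b\le b'\le2b\}.$$

Almost surely all $X_i$ are interior points of $\mathbb S$, so the statistics below are continuous in $(\mathbf x,b)$.

### A.1. An expansion of the Dirichlet kernels

**Lemma A.1.** *For each $b\le1/2$, there are a finite set $\mathcal C$, weights $w_c\in(0,1]$ for $c\in\mathcal C$, and functions $e_\iota$ indexed by $\iota=(c,\nu)\in\mathcal C\times\mathbb N_0^{d+2}$, with the following properties.*

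1. *$\#\mathcal C\le Cb^{-d/2}$, and $\sum_cw_c^s\le C_s$ for every $s>1$.*
2. *$\|e_{c,\nu}\|_s\le C2^{-|\nu|}(w_cb^{-d})^{1-1/s}$ for $1\le s\le p$.*
3. *Each $K_{z,b'}\in\mathcal K_b$ equals $\sum_\nu\beta_\nu e_{c,\nu}$ for some $c$, where $\sum_\nu|\beta_\nu|\le C$ and $w_c\le C(1+\operatorname{dist}(z,\mathbb V)/b)^{-1/2}$.*
4. *$K_{z,b}-K_{z',b}=\sum_\iota\beta_\iota e_\iota$ with $\sum_\iota|\beta_\iota|\le C|z-z'|/b$.*

*The series converge absolutely at every interior point and in $L^p(\mathbb S)$.*

*Proof.* For $a\in(-1,\infty)^{d+1}$, put $\bar a=\sum_{i=0}^da_i$ and

$$\Lambda(a)=\sum_i\log\Gamma(1+a_i)-\log\Gamma(\bar a+d+1),\qquad \mathsf k_a(u)=\exp\Big\{\sum_ia_i\log u^{(i)}-\Lambda(a)\Big\}.$$

Then $K_{z,b}=\mathsf k_{z/b}$, where $z$ is viewed as a vector of $d+1$ coordinates.

*Step 1: norms.* We have $\|\mathsf k_a\|_s^s=\exp\{\Lambda(sa)-s\Lambda(a)\}$. Uniformly in $1\le s\le p$, Stirling's formula gives

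$$\frac{\Gamma(1+st)}{\Gamma(1+t)^s}\le Cs^{st}(1+t)^{\frac{1-s}2}\quad\Big(t\ge-\frac1{2p}\Big),\qquad \frac{\Gamma(t+d+1)^s}{\Gamma(st+d+1)}\le Cs^{-st}t^{(s-1)(d+\frac12)}\quad\Big(t\ge\frac12\Big).$$

Hence, if all $a_i\ge-1/(2p)$ and $\bar a\ge1/2$,

$$\|\mathsf k_a\|_s\le C\Big\{\bar a^{\,d+1/2}\prod_{i=0}^d(1+a_i)^{-1/2}\Big\}^{1-1/s}.\tag{A.1}$$

*Step 2: cells.* Let $\delta=1/(8p(d+2))$ and $\eta=(\delta/(6d))^2$. Call a *level* any number $\lambda=(1+\delta)^k/(2b)\le1/b$ with $k\in\mathbb N_0$. The number of levels does not depend on $b$. Given a level $\lambda$, an index $i_0\in\{0,\dots,d\}$ and integers $l_i\ge0$ for $i\ne i_0$, define

$$c_i=\eta l_i^2\quad(i\ne i_0),\qquad c_{i_0}=\lambda-\sum_{i\ne i_0}c_i,\qquad w_c=\prod_{i\ne i_0}(1+l_i)^{-1}.$$

Let $\mathcal C$ consist of these labelled points for which $c_{i_0}\ge\lambda/(d+1)$. Since $l_i\le(\eta b)^{-1/2}$ and $\sum_l(1+l)^{-s}<\infty$, property 1 holds.

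For $c\in\mathcal C$ and $\theta=(\theta_*,\theta_0,\dots,\theta_d)$, put

$$a_i(\theta)=(1+\theta_*)c_i+\theta_i\sqrt{1+c_i}.$$

We claim that each $z/b'$ with $b\le b'\le2b$ equals $a(\theta)$ for some $c\in\mathcal C$ and some $\|\theta\|_\infty\le\delta$.

Choose a level with $1/b'=(1+\theta_*)\lambda$ and $0\le\theta_*<\delta$. Let $z^{(i_0)}$ be a largest coordinate of $z$, and take $l_i=\lfloor(\lambda z^{(i)}/\eta)^{1/2}\rfloor$. For $i\ne i_0$,

$$0\le\lambda z^{(i)}-c_i\le\eta(2l_i+1)\le3\sqrt{\eta(1+c_i)}.$$

Thus $c_{i_0}\ge\lambda z^{(i_0)}\ge\max\{c_i,\lambda/(d+1)\}$ and $|\lambda z^{(i_0)}-c_{i_0}|\le3d\sqrt{\eta(1+c_{i_0})}$. Multiplying by $1+\theta_*\le2$ proves the claim. Moreover,

$$\operatorname{dist}(z,\mathbb V)\le d\max_{i\ne i_0}z^{(i)}\le Cb\,w_c^{-2},$$

which is the bound on $w_c$ in property 3.

*Step 3: the normalizing constant on a cell.* Let $\|\theta\|_\infty\le4\delta$ and $h=a(\theta)-c$. Since $\bar c\ge1$, the choice of $\delta$ gives

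$$a_i(\theta)\ge-4\delta\ge-\frac1{2p},\qquad |h_i|\le8\delta(1+c_i)\le\frac{1+c_i}2,\qquad|\bar h|\le\frac{\bar c}2 .$$

By (A.1) and $c_{i_0}\ge\lambda/(d+1)$,

$$\|\mathsf k_{a(\theta)}\|_s\le C(w_cb^{-d})^{1-1/s}.\tag{A.2}$$

Put $\mathcal D(\theta)=\Lambda(c+h)-\Lambda(c)-\langle\nabla\Lambda(c),h\rangle$. Since $\Lambda$ is convex and $h$ is linear in $\theta$, the function $\mathcal D$ is convex and nonnegative. We show that $\mathcal D\le C$.

For $0\le t\le1$, let $A_i=1+c_i+th_i\ge(1+c_i)/2$. The inequalities $y^{-1}\le(\log\Gamma)''(y)\le y^{-1}+y^{-2}$ give, for every real $\kappa$,

$$\frac{d^2}{dt^2}\Lambda(c+th)\le\sum_i\frac{h_i^2}{A_i^2}+\sum_i\frac{h_i^2}{A_i}-\frac{\bar h^2}{\bar A}\le d+1+\sum_i\frac{(h_i-\kappa A_i)^2}{A_i}.$$

Take $\kappa=\theta_*/(1+t\theta_*)$. Then $h_i-\kappa A_i=(1-\kappa t)\theta_i\sqrt{1+c_i}-\kappa$, so the last sum is bounded. Therefore $0\le\mathcal D\le C$ on $\|\theta\|_\infty\le4\delta$. By convexity, $\mathcal D$ is $C$-Lipschitz on $\|\theta\|_\infty\le2\delta$.

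*Step 4: the expansion.* Define $\tau(u)\in\mathbb R^{d+2}$ by $\langle\theta,\tau(u)\rangle=\sum_ih_i\{\log u^{(i)}-\partial_i\Lambda(c)\}$. Then

$$\mathsf k_{a(\theta)}=\mathsf k_c\,e^{\langle\theta,\tau\rangle-\mathcal D(\theta)}=\sum_\nu\beta_\nu(\theta)\,e_{c,\nu},\qquad e_{c,\nu}=\mathsf k_c\frac{(2\delta\tau)^\nu}{\nu!},\qquad\beta_\nu(\theta)=e^{-\mathcal D(\theta)}\Big(\frac\theta{2\delta}\Big)^\nu .$$

For $\|\theta\|_\infty\le\delta$ we have $\sum_\nu|\beta_\nu(\theta)|\le2^{d+2}$, which completes property 3. Next,

$$|e_{c,\nu}|\le2^{-|\nu|}\,\mathsf k_c\,e^{4\delta\|\tau\|_1}\le C2^{-|\nu|}\sum_{\theta\in\{\pm4\delta\}^{d+2}}\mathsf k_{a(\theta)},$$

so (A.2) gives property 2 and the convergence statements.

If $|z-z'|>\delta b/2$, property 4 follows from property 3. Otherwise, write $z/b=a(\theta)$ with $\|\theta\|_\infty\le\delta$. Then $z'/b=a(\theta')$ for the same $c$, with $\|\theta'-\theta\|_\infty\le|z-z'|/b$. Property 4 follows because $\theta\mapsto(\beta_\nu(\theta))_\nu$ is $C$-Lipschitz into $\ell^1$ on $\|\theta\|_\infty\le3\delta/2$. □

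### A.2. Maximal inequalities

Let $\mathcal E$ be a separable closed subspace of an $L^s$ space, $2\le s<\infty$. This includes $\mathcal E=\mathbb R$. For $k\le m$ and $\Psi:(\mathbb R^q)^k\to\mathcal E$, put $[\Psi]^p=\sup_{\mathbf u\in\mathbb S^k}\int\|\Psi\|^p\,dQ_{\mathbf u}$, and assume that this is finite.

Write $U_n(h)$ for the average of $h(W_{i_1},\dots,W_{i_k})$ over $I(k,n)$. Let $P_j$ integrate the $j$th argument against $P$. For $e_1,\dots,e_k\in L^p(\mathbb S)$, define

$$T_n(\Psi;e_1,\dots,e_k)=U_n\Big(\prod_{j=1}^k(I-P_j)h\Big),\qquad h\big((z_j,y_j)_{j\le k}\big)=\Psi(\mathbf y)\prod_{j=1}^ke_j(z_j).$$

**Lemma A.2.** *Assume (C.1), and let $\gamma_n(e)=n^{-p/2}\|e\|_2^p+n^{1-p}\|e\|_p^p$. For $n\ge k$,*

$$\mathbb E\sup_{n'\ge n}\|T_{n'}(\Psi;e_1,\dots,e_k)\|^p\le C[\Psi]^p\prod_{j=1}^k\gamma_n(e_j).$$

*Proof.* The sequence $T_{n'}$ is a reverse martingale, so by Doob's inequality it suffices to treat $n'=n$. By Lemma B.2, we may take the $j$th argument from the $j$th of $k$ independent samples $(W_i^j)_i$.

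Symmetrize in each sample in turn, conditionally on the others. This removes the operators $I-P_j$ and introduces independent signs $\epsilon^1_{i_1}\cdots\epsilon^k_{i_k}$, at the cost of a factor $2^{kp}$. Apply Lemma B.3(i) to each family of signs in turn, using Minkowski's inequality in $L^{p/2}$ between applications. We obtain

$$\mathbb E\|T_n\|^p\le Cn^{-kp}\,\mathbb E\Big(\sum_{\mathbf i}\|\Psi(Y^1_{i_1},\dots,Y^k_{i_k})\|^2\prod_je_j(X^j_{i_j})^2\Big)^{p/2}.$$

Conditionally on the covariates, Minkowski's inequality in $L^{p/2}$ bounds the last expectation by $[\Psi]^p\prod_j\mathbb E\big(\sum_{i\le n}e_j(X_i)^2\big)^{p/2}$. By Lemma B.3(ii) and the boundedness of $f$, the $j$th factor is at most $Cn^p\gamma_n(e_j)$. □

**Proposition A.3.** *Assume (C.1), $b\le1/2$, $n\ge k$ and $N\ge1$. Then*

$$\mathbb E\sup_{n'\ge n}\ \sup_{K_1,\dots,K_k\in\mathcal K_b}\|T_{n'}(\Psi;K_1,\dots,K_k)\|^p\le C[\Psi]^pN^{-kp/2}.\tag{A.3}$$

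*For $k=1$, $A\ge1$ and $\delta>0$, we also have*

$$\mathbb E\sup_{\operatorname{dist}(z,\mathbb V)\ge Ab}\|T_n(\Psi;K_{z,b})\|^p\le C[\Psi]^pA^{-(p-2)/8}N^{-p/2},\tag{A.4}$$

$$\mathbb E\sup_{|z-z'|\le\delta b}\|T_n(\Psi;K_{z,b}-K_{z',b})\|^p\le C[\Psi]^p\delta^pN^{-p/2},\tag{A.5}$$

$$\mathbb E\sup_{K\in\mathcal K_b}\|K(X)\Psi(Y)\|^p\le C[\Psi]^pb^{-d(p-1)}.\tag{A.6}$$

*Proof.* The multilinear form $T_{n'}$ depends on each $e_j$ through its values at sample points and through integrals that are almost surely continuous on $L^2(\mathbb S)$. We may therefore insert the series of Lemma A.1 term by term. This gives

$$\sup_{K_1,\dots,K_k}\|T_{n'}(\Psi;K_1,\dots,K_k)\|^p\le C\sum_{\iota_1,\dots,\iota_k}\|T_{n'}(\Psi;e_{\iota_1},\dots,e_{\iota_k})\|^p .$$

By property 2 and $w_c/N\le1$,

$$\gamma_n(e_{c,\nu})\le C2^{-p|\nu|}\big\{(w_c/N)^{p/2}+(w_c/N)^{p-1}\big\}\le C2^{-p|\nu|}(w_c/N)^{p/2}.$$

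Since $p/2>1$, property 1 yields

$$\sum_\iota\gamma_n(e_\iota)\le CN^{-p/2}.\tag{A.7}$$

Now (A.3) follows from Lemma A.2, and (A.5) follows in the same way from property 4.

In (A.4), only points $c$ with $w_c\le CA^{-1/2}$ are needed. For these, $w_c^{p/2}\le CA^{-(p-2)/8}w_c^{(p+2)/4}$, and $(p+2)/4>1$.

Finally, the left-hand side of (A.6) is at most $C[\Psi]^p\sum_\iota\|e_\iota\|_p^p$, and $\sum_\iota\|e_\iota\|_p^p\le Cb^{-d(p-1)}$ because $p-1>1$. □

### A.3. Linearization

Assume (C.1)–(C.3), and let $\mathcal E$ be the space of Lemma B.4, so that $C^\alpha(\mathbb S^m)\subset\mathcal E\subset C^{\alpha/4}(\mathbb S^m)$. We regard $\psi_J$ as the $\mathcal E$-valued map $\mathbf y_J\mapsto\psi_J(\mathbf y_J;\cdot)$, set to zero on the null set where its Hölder norm is infinite. Then $[\psi_J]<\infty$ for all $J\ne\emptyset$.

Let $D_{n,b}(\mathbf x)$ be the denominator of $\widehat r_{n,b}(\mathbf x)$ divided by its expectation. Apply Hoeffding's decomposition $I=\sum_J\prod_{j\in J}(I-P_j)\prod_{j\notin J}P_j$ to the kernels $(\varphi-r_b(\mathbf x))\prod_jK_{x_j,b}$ and $\prod_jK_{x_j,b}$. The first has mean zero, and we obtain

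$$D_{n,b}(\mathbf x)\{\widehat r_{n,b}(\mathbf x)-r_b(\mathbf x)\}=\sum_{J\ne\emptyset}\frac{\int T_n\big(\psi_J;(K_{x_j,b})_{j\in J}\big)\,d\mu_{\mathbf x,b}}{\prod_{j\in J}f_b(x_j)},\tag{A.8}$$

$$D_{n,b}(\mathbf x)-1=\sum_{J\ne\emptyset}\frac{T_n\big(1;(K_{x_j,b})_{j\in J}\big)}{\prod_{j\in J}f_b(x_j)}.\tag{A.9}$$

Here $f_b\ge\min f$ and $|\int h\,d\mu_{\mathbf x,b}|\le C\|h\|_{\mathcal E}$, so (A.3) applies to every term. The terms of (A.8) with $\#J=1$ add up to

$$L_{n,b}(\mathbf x)=\frac1n\sum_{i=1}^n\{\zeta_{\mathbf x,b}(W_i)-\mathbb E\zeta_{\mathbf x,b}\},\qquad \zeta_{\mathbf x,b}(z,y)=\sum_{j=1}^m\frac{K_{x_j,b}(z)}{f_b(x_j)}\int\psi_j(y;\cdot)\,d\mu_{\mathbf x,b}.$$

By Lemma B.5,

$$\|f_b-f\|_\infty\to0,\qquad\sup_{\mathbf x}\int|\mathbf u-\mathbf x|^2\mu_{\mathbf x,b}(d\mathbf u)\le Cb.\tag{A.10}$$

For $v\in\mathbb V$, $t\in[0,\infty)^d$ and small $b$, let $v[bt]\in\mathbb S$ be the point at which the $d$ coordinates that vanish at $v$ equal $bt^{(1)},\dots,bt^{(d)}$. For $z\notin\mathbb V$, put $z[bt]=z$. Write $\mathbf x[b\mathbf t]=(x_j[bt_j])_j$.

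**Lemma A.4.** *Assume (C.1)–(C.4), and let $b\to0$.*

*(i) Let $v,v'\in\mathbb V$, $t_b\to t$ and $t'_b\to t'$. If $h$ is bounded and continuous at the vertices, then*
$$b^d\int K_{v[bt_b],b}\,K_{v'[bt_b'],b}\,h\to\mathbf 1_{\{v=v'\}}\rho(t,t')h(v).$$

*(ii) For all $(\mathbf x,\mathbf t)$, $b^d\operatorname{Var}\zeta_{\mathbf x[b\mathbf t],b}\to\operatorname{Var}\mathbb G(\mathbf x,\mathbf t)$.*

*(iii) For every closed $F$, $\limsup\,\sup_{\mathbf x\in F}b^d\operatorname{Var}\zeta_{\mathbf x,b}\le\sup_F\sigma^2$.*

*Proof.* With $a=z/b$ and $a'=z'/b$,

$$K_{z,b}K_{z',b}=e^{\Lambda(a+a')-\Lambda(a)-\Lambda(a')}\,K_{(z+z')/2,\,b/2}.$$

We use $\Gamma(\lambda+y)/\Gamma(\lambda)\sim\lambda^y$, which holds uniformly for bounded $y$. If $v=v'$, the exponential factor is asymptotic to $b^{-d}\rho(t,t')$, and the last kernel concentrates at $v$. If $v\ne v'$, the factor is $O(b^{-C}4^{-1/b})$. This proves (i).

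For (ii) and (iii), consider a sequence $b\to0$ and points $\mathbf x^b\to\mathbf x$. Along a subsequence, each $j$ falls into one of two cases:

- $\operatorname{dist}(x_j^b,\mathbb V)/b\to\infty$;
- $x_j\in\mathbb V$ and $x_j^b=x_j[bt_j^b]$ with $t_j^b\to t_j$.

Let $J$ be the set of indices in the second case. Lemma A.1 gives $b^d\|K_{z,b}\|_2^2\le C(1+\operatorname{dist}(z,\mathbb V)/b)^{-1/2}$. Hence the terms of $\zeta_{\mathbf x^b,b}$ with $j\notin J$ are $o(b^{-d/2})$ in $L^2(P)$. By (C.3) and (A.10), each remaining term differs from $K_{x_j^b,b}(z)\psi_j(y;\mathbf x)/f(x_j)$ by $o(b^{-d/2})$ in $L^2(P)$.

All means are bounded. Part (i), with $h=fV_{jl}(\cdot;\mathbf x,\mathbf x)$, therefore gives

$$b^d\operatorname{Var}\zeta_{\mathbf x^b,b}\to\operatorname{Var}\sum_{j\in J}Z_{j,x_j}(t_j,\mathbf x).$$

For $\mathbf x^b=\mathbf x[b\mathbf t]$, this is (ii). In general, the right-hand side is the limit of $\operatorname{Var}\mathbb G(\mathbf x,\mathbf t)$ as $\|t_j\|_1\to\infty$ for $j\notin J$. It is thus at most $\sigma^2(\mathbf x)$, and compactness of $F$ gives (iii). □

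### A.4. Proofs of Sections 3.1–3.3

*Proof of Theorem 3.2.* Write $L_n=L_{n,b_n}$ and $\pi_n=N_n^{1-p/2}\ell_n^{-p/2}$. The sequence $\pi_n$ is eventually nonincreasing, and $\sum\pi_n/n<\infty$. Hence

$$\sum_k\pi_{\lfloor\vartheta^k\rfloor}<\infty\quad\text{for every }\vartheta>1.\tag{A.11}$$

Also $\pi_n=O(1/\log n)$, so $N_n$ grows faster than every power of $\ell_n$. For large $n\le n'\le2n$, condition (B) gives $b_{n'}\le b_n\le2b_{n'}$ and $N_n\le N_{n'}\le2N_n$.

*Step 1: the nonlinear terms.* Consider the block $2^k\le n\le2^{k+1}$. Apply (A.3) with sample size $2^k$ and bandwidth $b_{2^{k+1}}$, and fix $\delta>0$. By Markov's inequality, a term of (A.8) with $\#J\ge2$ exceeds $\delta\varepsilon_n$ in supremum norm somewhere in the block with probability at most $C(N_{2^k}\ell_{2^k})^{-p/2}$. A term of (A.9) exceeds $\delta$ with probability at most $CN_{2^k}^{-p/2}$.

Both bounds are $O(\pi_{2^k})$. By the Borel–Cantelli lemma, almost surely and uniformly on $\mathbb S^m$,

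$$D_{n,b_n}\to1,\qquad D_{n,b_n}(\widehat r_n-r_{b_n})=L_n+o(\varepsilon_n).\tag{A.12}$$

*Step 2: the upper bound.* Fix $s>\sup_F\sigma$ and $1<\vartheta<2$. Let $n_k=\lfloor\vartheta^k\rfloor$ and $b=b_{n_k}$. Consider the i.i.d. variables

$$\xi_i:(\mathbf x,b')\mapsto\zeta_{\mathbf x,b'}(W_i)-\mathbb E\zeta_{\mathbf x,b'}$$

in the space $C(F\times[b,2b])$. By (A.3) and (A.6),

$$\mathbb E\Big\|\sum_{i\le n_k}\xi_i\Big\|\le Cn_kN_{n_k}^{-1/2}=o(n_k\varepsilon_{n_k}),\qquad\mathbb E\|\xi_1\|^p\le Cb^{-d(p-1)}.$$

The dual unit ball consists of the signed measures of total variation at most one. By Jensen's inequality and Lemma A.4(iii), the weak variance in Lemma B.1 is therefore at most $n_ks^2b^{-d}$ for large $k$. That lemma, with $2+\delta=2\vartheta$ and $y=\vartheta sn_k\varepsilon_{n_k}$, gives

$$\mathbb P\Big(\max_{n\le n_k}\Big\|\sum_{i\le n}\xi_i\Big\|\ge(\vartheta s+o(1))\,n_k\varepsilon_{n_k}\Big)\le e^{-\vartheta\ell_{n_k}}+C\pi_{n_k}.$$

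This is summable by (A.11). For $n_{k-1}<n\le n_k$, we have $b_n\in[b,2b]$ and $n_k\varepsilon_{n_k}\le(\vartheta+o(1))n\varepsilon_n$. Thus $\limsup\sup_F|L_n|/\varepsilon_n\le\vartheta^2s$ a.s. Letting $\vartheta\downarrow1$ and $s\downarrow\sup_F\sigma$, we get

$$\limsup_n\ \sup_F|L_n|/\varepsilon_n\le\sup_F\sigma\quad\text{a.s.}\tag{A.13}$$

Without (C.4), we still have $b^d\operatorname{Var}\zeta_{\mathbf x,b}\le C$. The same argument and (A.12) then prove the last assertion of the theorem.

*Step 3: the lower bound.* Fix $(\mathbf x,\mathbf t)$ with $s^2:=\operatorname{Var}\mathbb G(\mathbf x,\mathbf t)>0$, and fix a sign. We show that

$$\limsup_n\ \pm L_n(\mathbf x[b_n\mathbf t])/\varepsilon_n\ge s\quad\text{a.s.}\tag{A.14}$$

Let $\vartheta\ge2$ be an integer, $n_k=\vartheta^k$ and $b=b_{n_k}$. Put

$$\xi_{k,i}=\pm b^{d/2}\{\zeta_{\mathbf x[b\mathbf t],b}(W_i)-\mathbb E\zeta_{\mathbf x[b\mathbf t],b}\}.$$

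At $n=n_k$, the ratio in (A.14) equals $\sum_{i\le n_k}\xi_{k,i}/\sqrt{2n_k\ell_{n_k}}$. By Lemma A.4(ii) and (A.6), $\operatorname{Var}\xi_{k,1}\to s^2$ and $\mathbb E|\xi_{k,1}|^p\le Cb^{-d(p/2-1)}$. Lemma B.1 on the real line and (A.11) show that, almost surely for large $k$,

$$\Big|\sum_{i\le n_{k-1}}\xi_{k,i}\Big|\le3s\sqrt{n_{k-1}\ell_{n_k}}.$$

Fix $\kappa\in(0,1)$, and choose $A$ so large that a standard normal variable exceeds $A$ with probability greater than $e^{-A^2/(2\kappa)}$. Split the remaining $n'_k=n_k-n_{k-1}$ indices into $h_k=\lfloor2\kappa\ell_{n_k}/A^2\rfloor$ groups whose sizes differ by at most one.

The Lyapunov ratio of order $p$ of each group is $O((\ell_{n_k}/N_{n_k})^{p/2-1})$, which tends to zero. For large $k$, each group sum therefore exceeds $As\sqrt{n_k'/h_k}$ with probability at least $e^{-A^2/(2\kappa)}$. Consequently,

$$\mathbb P\Big(\sum_{n_{k-1}<i\le n_k}\xi_{k,i}\ge As\sqrt{n'_kh_k}\Big)\ge e^{-\ell_{n_k}}=\frac1{k\log\vartheta}.$$

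These events are independent, so infinitely many of them occur almost surely. The upper limit in (A.14) is thus at least $s\sqrt{\kappa(1-1/\vartheta)}-3s/\sqrt{2\vartheta}$. Let $\kappa\uparrow1$ and $\vartheta\to\infty$.

*Step 4: conclusion.* By (A.12) and (A.13), $\|\widehat r_n-r_{b_n}-L_n\|_\infty=o(\varepsilon_n)$ a.s. Cover $F$ by finitely many closed subsets on which $g$ oscillates by at most $\delta$. Applying (A.13) to each and letting $\delta\downarrow0$ gives the asserted inequality.

For the reverse inequality, fix $\mathbf x\in F$. If $\sigma(\mathbf x)=0$, then (A.13) for the set $\{\mathbf x\}$ shows that the upper limit is at least $|g(\mathbf x)|$. Otherwise, use (A.14) with the sign of $g(\mathbf x)$. When $F=\mathbb S^m$, every $\mathbf t$ is allowed. When $\varphi$ is symmetric, take $\mathbf t=0$, so that $\mathbf x[b_n\mathbf t]=\mathbf x\in F$. In both cases the upper limit is at least $|g(\mathbf x)|+\sigma(\mathbf x)$. Countably many pairs $(\mathbf x,\mathbf t)$ suffice to approach the supremum. □

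*Proof of Theorem 3.3.* Let $\boldsymbol\xi$ have density $\prod_jK_{x_j,b}$. Then $r_b(\mathbf x)=\mathbb E(\tilde fr)(\boldsymbol\xi)/\mathbb E\tilde f(\boldsymbol\xi)$. If $h$ has a Lipschitz gradient, Taylor's formula and Lemma B.5 give $\mathbb Eh(\boldsymbol\xi)=h(\mathbf x)+O(b)$ uniformly.

If $h\in C^2$, then for every $\delta>0$ the second-order remainder is at most $\delta|\boldsymbol\xi-\mathbf x|^2+C_\delta|\boldsymbol\xi-\mathbf x|^4$. Mixed second moments from different components are $O(b^2)$, by independence. Hence $\mathbb Eh(\boldsymbol\xi)=h(\mathbf x)+b\mathcal Lh(\mathbf x)+o(b)$ uniformly. Taking $h=\tilde fr$ and $h=\tilde f$ proves both estimates.

Let $\Sigma(\mathbf x)$ be the block diagonal matrix with blocks $\operatorname{diag}(x_j)-x_jx_j^\top$, and let $\varpi=\tilde f^2\prod_{j}\prod_{i=0}^dx_j^{(i)}$. Both $\operatorname{div}\Sigma$ and $\Sigma\nabla\log(\varpi/\tilde f^2)$ have entries $1-(d+1)x_j^{(i)}$. It follows that

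$$B=\mathcal Lr+(\nabla\log\tilde f)^\top\Sigma\nabla r=\frac{\operatorname{div}(\varpi\Sigma\nabla r)}{2\varpi}.$$

Since $\varpi$ vanishes on the boundary, $\int rB\varpi=-\frac12\int\varpi\,\nabla r^\top\Sigma\nabla r$. The matrix $\Sigma$ is positive definite in the interior, so $B\equiv0$ forces $r$ to be constant. The converse is clear. □

*Proof of Corollary 3.4.* The first assertion combines Theorems 3.2 and 3.3. Put $\beta_n=(\ell_n/n)^{1/(d+2)}$, so that $\varepsilon_n=\sqrt2\,\beta_n(b_n/\beta_n)^{-d/2}$. If $b_n=\kappa\beta_n$, then $(r_{b_n}-r)/\varepsilon_n$ converges uniformly to $g=\kappa^{1+d/2}B/\sqrt2$, and Theorem 3.2 gives (3.3).

For the last assertion, suppose first that $b_n=o(\beta_n)$. Then the bias is $o(\varepsilon_n)$ and $\varepsilon_n/\beta_n\to\infty$, so the upper limit is infinite by (3.2).

Otherwise, $b_n\ge\delta\beta_n$ along a subsequence for some $\delta>0$, and along it $\varepsilon_n=O(b_n)$. Choose an interior point $\mathbf x$ with $B(\mathbf x)\ne0$. Theorem 3.2 with $F=\{\mathbf x\}$ gives $\widehat r_n(\mathbf x)-r(\mathbf x)=b_n(B(\mathbf x)+o(1))$ a.s. along this subsequence. □

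*Proof of Theorem 3.5.* Let $b=b_n$ and $Z_j^n(z,\mathbf x)=\sqrt N\,T_n(\psi_j;K_{z,b})(\mathbf x)/f(z)$. By (A.3) and Lemma B.4,

$$\mathbb E\sup_z\|Z_j^n(z,\cdot)\|_{C^{\alpha/4}}^p\le C.\tag{A.15}$$

Together with (A.3) and (A.8)–(A.10), this gives, uniformly in $\mathbf x$,

$$\sqrt N\{\widehat r_n(\mathbf x)-r_b(\mathbf x)\}=\sum_jZ_j^n(x_j,\mathbf x)+o_{\mathbb P}(1).$$

It therefore suffices to study $S_n=\sup_{\mathbf x}|g(\mathbf x)+\sum_jZ^n_j(x_j,\mathbf x)|$.

Fix $A\ge1$, and put $Z^n_{j,v}(t,\mathbf x)=Z^n_j(v[bt],\mathbf x)$ on $[0,A]^d\times\mathbb S^m$. By Lemma A.4(i), the covariances of these fields converge to those of the $Z_{j,v}$. By (A.6), the Lyapunov sums of order $p$ are $O(N^{1-p/2})$, so the finite-dimensional laws converge. The bounds (A.5) and (A.15) give asymptotic equicontinuity. Hence the $Z_{j,v}$ have continuous versions, and $Z^n=(Z^n_{j,v})$ converges in law to $Z=(Z_{j,v})$ in the supremum norm.

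The functional

$$\Phi_A(Z)=\sup_{\mathbf x\in\mathbb S^m,\ \mathbf t\in[0,A]^{dm}}\Big|g(\mathbf x)+\sum_{j:\,x_j\in\mathbb V}Z_{j,x_j}(t_j,\mathbf x)\Big|$$

is Lipschitz, so $\Phi_A(Z^n)\to\Phi_A(Z)$ in law. By (A.15), $\mathbb E\Phi_A(Z)\le C$ uniformly in $A$. Thus $\Phi_A(Z)$ increases, as $A\to\infty$, to the almost surely finite variable $\sup|g+\mathbb G|$.

It remains to compare $S_n$ with $\Phi_A(Z^n)$. Let $\mathbb S_n$ consist of the vertices and of all points outside the corner boxes $\{v[bt]:t\in[0,A]^d\}$. Every nonvertex point lies within $O(Ab)$ of a nonvertex point of $\mathbb S_n$. By (A.15), restricting $\mathbf x$ to $\mathbb S_n^m$ therefore changes $\Phi_A(Z^n)$ by $o_{\mathbb P}(1)$.

The map $(\mathbf x,\mathbf t)\mapsto\mathbf x[b\mathbf t]$ sends $\mathbb S_n^m\times[0,A]^{dm}$ onto $\mathbb S^m$ and moves $\mathbf x$ by $O(Ab)$. Using (A.15) again, we get

$$|S_n-\Phi_A(Z^n)|\le\sum_j\sup_{\operatorname{dist}(z,\mathbb V)\ge Ab}\|Z_j^n(z,\cdot)\|_\infty+o_{\mathbb P}(1).$$

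By (A.4), the $p$th moment of the sum is at most $CA^{-(p-2)/8}$. Lemma B.6 completes the proof. □

*Proof of Theorem 3.1.* For $m=1$, $V_{11}(v;v,v)=s^2(v)$. The two statements on $\widehat r_n$ are therefore special cases of Theorems 3.2 and 3.5.

Lemma A.4 and the proofs of (A.13) and (A.14) remain valid with $\psi_1\equiv1$. In that case $L_n=(\widehat f_n-f_{b_n})/f_{b_n}$, with $\sigma^2(v)=2^{-d}/f(v)$ at the vertices and $\sigma=0$ elsewhere. Since $f_{b_n}\to f$ uniformly, (A.14) at the vertices gives the lower bound for $\widehat f_n$. The upper bound follows from (A.13) on a finite cover by closed sets on which $f$ has small oscillation. □

### A.5. Proofs of Section 3.4

*Proof of Theorem 3.6.* Let $\Delta_n(e_1,\dots,e_m)$ be the centered $U$-statistic with kernel $\varphi(\mathbf y)\prod_je_j(z_j)$. By Lemma A.1, the supremum of $|\Delta_n|$ over $\mathcal K_b^m$ is at most $C\sup|\Delta_n(e_{\iota_1},\dots,e_{\iota_m})|$. Hoeffding's decomposition gives

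$$\Delta_n(e_1,\dots,e_m)=\sum_{J\ne\emptyset}T_n\big(\Psi_J;(e_j)_{j\in J}\big),\qquad\Psi_J(\mathbf y_J)=\int\varphi(\mathbf y)\prod_{j\notin J}e_j(u_j)\,P(du_j,dy_j).$$

The function $\Psi_J$ is real-valued, and Minkowski's inequality gives $[\Psi_J]\le CM\prod_{j\notin J}\|e_j\|_1$. Also $\sum_\iota\|e_\iota\|_1^p\le Cb^{-d/2}$.

Suppose that $\#J\ge2$. By Lemma A.2 and (A.7), the sum over $\iota_1,\dots,\iota_m$ of $\mathbb E\sup_{n'\ge n}|T_{n'}|^p$ is at most $CN^{-p}b^{-d(m-2)/2}\le C\chi_n(b)^p$.

Suppose that $\#J=1$, and write $\iota_j=(c_j,\nu_j)$. Then $n'T_{n'}$ is a sum of i.i.d. centered variables with variance at most $C4^{-\sum_j|\nu_j|}b^{-d}$. The $p$th moments of these variables, summed over $\iota_1,\dots,\iota_m$, are at most $Cb^{-d(p-1)-d(m-1)/2}$. For $y\ge N^{-1/2}$, apply Lemma B.1 with $2n$ summands and deviation $ny$, and sum over the indices.

Together, the two cases give

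$$\mathbb P\Big(\max_{n\le n'\le2n}\ \sup_{\mathcal K_b^m}|\Delta_{n'}|>Cy\Big)\le Cb^{-dm/2}e^{-Ny^2/C}+C\Big(\frac{\chi_n(b)}y\Big)^p.\tag{A.16}$$

Taking $\varphi\equiv1$ gives the same bound for $|D_{n',b'}-1|$. By (A.3) and (A.9), $D_{n',b'}\ge1/2$ for all $n'\ge n$ and $b\le b'\le2b$, outside an event of probability $CN^{-p/2}$. When $D_{n',b'}\ge1/2$, the bound $|r_{b'}|\le M$ gives

$$|\widehat r_{n',b'}(\mathbf x)-r_{b'}(\mathbf x)|\le C|\Delta_{n'}(K_{x_1,b'},\dots,K_{x_m,b'})|+2M|D_{n',b'}(\mathbf x)-1|.$$

For (i), we may assume that $A$ is large. Take $y=A\{\sqrt{\log(1/b)/N}+\chi_n(b)\}/C$ in (A.16). Since $b\le1/2$, both terms on its right are then at most $CA^{-p}$.

For (ii), it suffices to consider $n=2^k$ and $b=2^{-l}$ with $N\ge k^2/C$. For each $k$ there are $O(k)$ such values of $l$. Take $y=A\sqrt{k/N}+k\chi_n(b)$ with a large constant $A$. Since $b^{-d}\le n$, all the exceptional probabilities are $O(k^{-p})$. As $\sum_kk^{1-p}<\infty$, the Borel–Cantelli lemma applies. □

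*Proof of Proposition 3.7.* Write $b=b_n$. On the corner $\{\|u\|_1\le b\}$, we have $K_{0,b}\ge b^{-d}/4$. This corner contains $N(1+o_{\mathbb P}(1))$ sample points, and $n^{-1}\sum_iK_{0,b}(X_i)\to d!$ in probability.

*A construction for (i) and (ii).* Let $Y=(X,Y')$, where $Y'$ is uniform on $[0,1]$ and independent of $X$. Let $\xi_l(Y')$, $l\ge1$, be i.i.d. symmetric variables. Fix disjoint closed cubes $O_2,\dots,O_m$ in the interior of $\mathbb S$. Let $O_1$ be a set that is disjoint from them and contains the corner. For disjoint cubes $R_l\subset O_2\times\dots\times O_m$ with centers $\mathbf z_l$, put

$$\varphi\big((u_j,y'_j)_{j\le m}\big)=\mathbf 1_{O_1}(u_1)\sum_l\mathbf 1_{R_l}(u_2,\dots,u_m)\,\xi_l(y_1').$$

Then $r\equiv0$. Allowing repeated indices leaves the numerator of $\widehat r_n$ unchanged, because the $O_j$ are disjoint, and it increases the denominator. Therefore

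$$|\widehat r_n(0,\mathbf z_l)|\ge\Big|\sum_{l'}\omega_{ll'}\eta_{l'}\Big|,\qquad\eta_l=\frac{\sum_iK_{0,b}(X_i)\mathbf 1_{O_1}(X_i)\,\xi_l(Y_i')}{\sum_iK_{0,b}(X_i)}.$$

Here $\omega_{ll'}$ is the mass of $R_{l'}$ under the product of the normalized kernel-weighted empirical measures at the components of $\mathbf z_l$. In particular, $\sum_{l'}\omega_{ll'}\le1$.

Let $\mathcal I$ be the set of $l$ for which $R_l$ has side at least $A\sqrt b$. In both models below, the points $\mathbf z_l$ with $l\in\mathcal I$ have $O(b^{-d/2})$ distinct components $z$. For each of these, Lemma B.5 shows that $K_{z,b}$ puts mass at most $C/A^2$ outside the cube of side $A\sqrt b$ centered at $z$. By (A.1), the empirical averages of $K_{z,b}$ inside and outside this cube have variance $O(n^{-1}b^{-d/2})$. For a large fixed $A$, Chebyshev's inequality and a union bound thus give $\min_{l\in\mathcal I}\omega_{ll}\ge2/3$ with probability $1-O(1/N)$.

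On this event,

$$\max_{l\in\mathcal I}\Big|\sum_{l'\in\mathcal I}\omega_{ll'}\eta_{l'}\Big|\ge\frac13\max_{l\in\mathcal I}|\eta_l|.$$

Given the covariates, the contribution of the indices $l'\notin\mathcal I$ is an independent symmetric vector. With probability at least $1/2$, adding it does not decrease the maximum. Hence

$$\mathbb P(\|\widehat r_n\|_\infty\ge y/3)\ge\tfrac12\,\mathbb P\Big(\max_{l\in\mathcal I}|\eta_l|\ge y\Big)-o(1).\tag{A.17}$$

(i) Let $O_1$ be a fixed neighborhood of the vertex $0$. Let the side of $R_l$ be a small multiple of $l^{-2}$, and let the $\xi_l$ be standard normal. Then $\#\mathcal I\asymp b^{-1/4}$. Given the covariates, the $\eta_l$ are i.i.d. centered normal variables. With probability tending to one, their variance is at least $1/(CN)$. So $\max_{\mathcal I}|\eta_l|\ge C^{-1}\sqrt{\log(1/b)/N}$ with probability tending to one, and (A.17) applies.

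(ii) Let $O_1$ be the corner, and let the $R_l$ form a product grid of $L\asymp b^{-d(m-1)/2}$ cubes of side $A\sqrt b$. Put $\tau=(NL)^{1/p}$. Let $\xi_l$ equal $\pm\tau$ with probability $\tau^{-p}/2$ each, and $0$ otherwise. Then (C.2) holds with $M=1$.

The number of pairs $(i,l)$ with $X_i\in O_1$ and $\xi_l(Y_i')\ne0$ is asymptotically Poisson with mean one. When it equals one, $\max_l|\eta_l|\ge\tau/(CN)$, outside an event of vanishing probability. Since $\tau/N\asymp\chi_n(b)$, (A.17) applies again.

(iii) Choose $s$ with $\kappa/2<s\le(1+\kappa)/p$, which is possible because $\kappa<2/(p-2)$. Put $\tau(z)=(\log(e/\|z\|_1))^s$. Given $X=z\ne0$, let $Y=\pm\tau(z)$ with probability $\tau(z)^{-p}/2$ each, and $Y=0$ otherwise. Let $Q_0$ be the point mass at $0$, and let $\varphi(y)=y$. Conditions (C.1)–(C.4) hold.

Consider the event

$$b_n/2\le\|X_n\|_1\le b_n,\qquad Y_n\ne0,\qquad Y_n\sum_{i<n}K_{0,b_n}(X_i)Y_i\ge0 .$$

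Given the past, its probability is at least $b_n^d(\log n)^{-sp}/C\ge1/(Cn\log n)$. By the conditional Borel–Cantelli lemma, it occurs infinitely often almost surely.

Condition (B) holds with a larger exponent $p$, so Step 1 of the proof of Theorem 3.2, applied to $\varphi\equiv1$, gives $D_{n,b_n}\to1$ a.s. Hence $|\widehat r_n(0)|\ge(\log n)^s/(CN_n)$ infinitely often. The ratio of this bound to $\varepsilon_n$ is of order $(\log n)^{s-\kappa/2}/\sqrt{\ell_n}$, which tends to infinity. □

## B. Appendix-2

The following known results are used in Appendix A.

**Lemma B.1** ([14]; Theorem 4 of the arXiv version). *Let $\xi_1,\dots,\xi_n$ be independent centered variables in a separable Banach space, with finite $p$th moments for some $p>2$. Define the weak variance $\Lambda_n=\sup\sum_i\mathbb E\,\lambda(\xi_i)^2$, where $\lambda$ ranges over the dual unit ball. For $\delta,y>0$,*

$$\mathbb P\Big(\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|\ge2\,\mathbb E\Big\|\sum_{i\le n}\xi_i\Big\|+y\Big)\le\exp\Big(-\frac{y^2}{(2+\delta)\Lambda_n}\Big)+\frac{C_{p,\delta}}{y^p}\sum_{i\le n}\mathbb E\|\xi_i\|^p .$$

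**Lemma B.2** ([10], Theorem 3.1.1). *Let $h$ take values in a separable Banach space, let $p\ge1$, and let $(W_i^j)_i$, $j\le k$, be independent copies of the sample. Then*

$$\mathbb E\Big\|\sum_{\mathbf i\in I(k,n)}h(W_{i_1},\dots,W_{i_k})\Big\|^p\le C_{k,p}\,\mathbb E\Big\|\sum_{\mathbf i\in I(k,n)}h(W^1_{i_1},\dots,W^k_{i_k})\Big\|^p .$$

**Lemma B.3.** *Let $p\ge2$.*

*(i) ([21], Theorem 4.7 and Section 9.2.) For $h_i\in L^s$ with $2\le s<\infty$, and independent random signs $\epsilon_i$,*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_ih_i\Big\|^p\Big)^{2/p}\le C_{p,s}\sum_i\|h_i\|^2 .$$

*(ii) ([23].) For independent nonnegative variables $\xi_i$,*
$$\mathbb E\Big(\sum_i\xi_i\Big)^{p/2}\le C_p\Big\{\Big(\sum_i\mathbb E\xi_i\Big)^{p/2}+\sum_i\mathbb E\xi_i^{p/2}\Big\}.$$

**Lemma B.4** ([11], Theorems 5.4 and 8.2). *Let $s=4dm/\alpha$, and let $\mathcal E=W^{\alpha/2,s}$ be the fractional Sobolev space on the interior of $\mathbb S^m$, with norm*

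$$\|h\|_{\mathcal E}^s=\int|h|^s+\iint\frac{|h(\mathbf u)-h(\mathbf u')|^s}{|\mathbf u-\mathbf u'|^{dm+\alpha s/2}}\,d\mathbf u\,d\mathbf u'.$$

*Then $\mathcal E$ embeds continuously in $C^{\alpha/4}(\mathbb S^m)$.*

The formula for the norm also shows that $C^\alpha(\mathbb S^m)$ embeds continuously in $\mathcal E$, and that $\mathcal E$ is isometric to a closed subspace of a separable $L^s$ space.

**Lemma B.5** ([22], Section 3, and the fourth central moment of the beta law). *Let $\xi$ have density $K_{z,b}$. Uniformly in $z\in\mathbb S$, $\mathbb E|\xi-z|^4=O(b^2)$ and*

$$\mathbb E(\xi^{(i)}-z^{(i)})=b\big(1-(d+1)z^{(i)}\big)+O(b^2),$$

$$\mathbb E(\xi^{(i)}-z^{(i)})(\xi^{(l)}-z^{(l)})=bz^{(i)}\big(\mathbf 1_{\{i=l\}}-z^{(l)}\big)+O(b^2).$$

**Lemma B.6** ([4], Theorem 3.2). *Suppose that $S_{A,n}\to S'_A$ in law as $n\to\infty$, and that $S'_A\to S$ in law as $A\to\infty$. If $\lim_{A\to\infty}\limsup_n\mathbb P(|S_n-S_{A,n}|>\delta)=0$ for every $\delta>0$, then $S_n\to S$ in law.*
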